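\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Expectation Propagation\\ for Large Orthogonally Invariant Designs:\\ Self-Averaging and the Threshold of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study expectation propagation (EP), with one variance per coordinate, for generalized linear models with a large orthogonally invariant design. Opper and Winther, and later \c{C}akmak and Opper, argued that EP then reduces to its scalar-variance version, known as VAMP. The argument treats the site precisions as free from the design, although they are computed from it. We prove the reduction of the variance equations without this hypothesis, simultaneously for all well-conditioned states of the algorithm. For the well-specified linear model, with a prior that need not be log-concave, we prove conversely that a stable limit of VAMP lifts to an exact fixed point of EP with positive definite covariance. The two algorithms nevertheless differ in stability. We find the exact step size below which parallel EP converges to this point from a warm start, and above which the point is unstable. For some spike-and-slab priors it is unstable at every step size. Damping the precisions more strongly than the means restores convergence.
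\end{abstract}

\section{Introduction}

Expectation propagation (EP) \cite{Mi:01,Op-Wi:01,Op-Wi:05} is a standard method of approximate Bayesian inference. A typical target is the posterior of a generalized linear model,
\begin{equation}\label{post}
p(dx\,|\,y)\propto\prod_{i=1}^nP_i(dx_i)\prod_{a=1}^Np\big(y_a\,|\,(Ax)_a\big),
\end{equation}
where $A$ is the $N\times n$ \emph{design}. EP replaces the $i$th prior factor by a Gaussian \emph{site} $\exp(\gamma_ix_i-\Lambda_ix_i^2/2)$, and the $a$th likelihood factor by a Gaussian site in $(Ax)_a$ of precision $\Lambda'_a$. We identify vectors with diagonal matrices and scalars with constant vectors. Under the resulting Gaussian law the covariances of $x$ and $Ax$ are
\begin{equation}\label{sig}
\Sigma=(\Lambda+A^T\Lambda'A)^{-1},\qquad\Sigma'=A\Sigma A^T.
\end{equation}
Removing a site from its own marginal gives the \emph{cavity}, whose precision is
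\begin{equation}\label{cav}
t_i=1/\Sigma_{ii}-\Lambda_i,\qquad t'_a=1/\Sigma'_{aa}-\Lambda'_a.
\end{equation}
The site is then refitted so that the marginal acquires the mean and variance of the cavity multiplied by the true factor. If that factor is not log-concave, the new precision can be negative.

There is a much cheaper \emph{scalar} EP, in which all sites of each kind share one precision and only averaged variances are matched \cite{Op-Wi:05}. It is also called orthogonal or vector approximate message passing (VAMP), and for orthogonally invariant designs it obeys a rigorous state evolution \cite{Ma-Pi:17,Ra-Co:19,Ta:20}. To compare the two methods, let $\tr$ be the normalized trace, put
\begin{equation}\label{bars}
\bar\Sigma=\tr\Sigma,\qquad\bar\Lambda=\tr(\Lambda\Sigma)/\bar\Sigma,\qquad\bar t=1/\bar\Sigma-\bar\Lambda,
\end{equation}
and define $\bar\Sigma',\bar\Lambda',\bar t'$ in the same way. EP is said to be \emph{self-averaging} if, for large $n$, we have $t_i\approx\bar t$, $t'_a\approx\bar t'$ and
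\begin{equation}\label{self}
\bar\Sigma\approx\tr(\bar\Lambda+\bar\Lambda'A^TA)^{-1},\qquad
\bar\Sigma'\approx\tr A(\bar\Lambda+\bar\Lambda'A^TA)^{-1}A^T.
\end{equation}
These relations turn the fixed point equations of EP into those of scalar EP.

Self-averaging was derived heuristically in \cite{Op-Wi:01,Ca-Co:16}. It was proved in \cite{Ca-Op:18} under the hypothesis that the site precisions and the design are asymptotically free. The hypothesis holds if they are independent, a case in which even local laws are available \cite{Ba-Co:17,Ka:15}. But EP computes its precisions from the design, and the authors of \cite{Ca-Op:18} point out that independence is artificial here. Three questions thus remain.

\smallskip
(i) Does self-averaging hold for the precisions that EP actually produces?

(ii) Does the limit of scalar EP correspond to an exact fixed point of EP with positive definite $\Sigma$? Freeness cannot decide this, since it does not detect a single negative eigenvalue.

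(iii) Does EP converge to that fixed point?

\smallskip
The closest work on the dynamics that we know is \cite{Xi-Sl:26}, which treats the large-system limit of EP for Gaussian designs with a variance profile, the precisions being kept positive. In fixed dimension and with abundant data EP behaves like Newton's method \cite{De-Ba:18}. Convergence has been proved for double loop substitutes of EP \cite{Op-Wi:05,Se-Ni:11}, and for spike-and-slab priors this was done after constraining the precisions to be positive \cite{He-He:11}. Numerical results for sparse priors are given in \cite{Br-Co:19}. For the scalar (TAP) free energy with an i.i.d.\ design, local convexity is proved in \cite{Ce-Co:23}.

We answer (i) affirmatively for the model (\ref{post}), allowing an arbitrary dependence of the precisions on the design. For the well-specified linear model we answer (ii) affirmatively and give a sharp local answer to (iii). That answer involves the fourth cumulant of the one-dimensional posterior, which does not enter the state evolution of scalar EP, and it can be negative for every step size.

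For (i) we combine integration by parts on the orthogonal group \cite{Pa-Va:00} with a recursive moment bound of the kind used in \cite{Le-Sc:18}. Taking moments of order $n$ makes the bound uniform in the precisions. For (ii) and (iii) we condition on finitely many iterates of scalar EP \cite{Bo:14,Ra-Co:19} and split off the directions through which the diagonal matrix depends on the Haar matrix. Such a splitting is used in \cite{Pa:22} to show that a dependence of this type does not change the limiting spectral distribution. Here the finite rank remainder has to be computed, as in the theory of outliers \cite{Be-Co:17}, because it affects the stability threshold. A Hessian was controlled after conditioning on message passing iterates in \cite{Ce:24}, by Gaussian comparison.

Section 2 states the results and derives them from estimates of the covariance $\Sigma$. Those estimates are proved in Section 3.

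\section{Main Results and their Proofs.}

We make the following assumption on the design.

\smallskip
(A) $A=U^TSO$, where $U$ and $O$ are independent and Haar distributed on $O(N)$ and $O(n)$, $S$ is a non-random rectangular diagonal matrix, and $N/n$ is bounded away from $0$ and $\infty$. The empirical law of the entries $d_1,\dots,d_n$ of $D=S^TS$ converges to the law of a bounded non-constant random variable $\mathsf d$, and $\min d_j$, $\max d_j$ converge to the ends of its support.

\smallskip
By conditioning on $S$, this covers designs with i.i.d.\ Gaussian entries. Call a real pair $(\Lambda,\Lambda')$ \emph{$K$-regular} if
\[
|\Lambda_i|\le K,\quad|\Lambda'_a|\le K,\quad\Lambda+A^T\Lambda'A\succeq1/K.
\]
The precisions may have either sign.

\begin{theorem}\label{t:self}
Assume (A) and fix $K$. There are $C,c>0$ such that for large $n$, with probability at least $1-e^{-cn}$, all $K$-regular pairs satisfy
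\begin{equation}\label{l2}
\sum_{i=1}^n(t_i-\bar t)^2+\sum_{a=1}^N(t'_a-\bar t')^2\le C,
\end{equation}
and satisfy both relations (\ref{self}) with an error at most $Cn^{-1/2}$.
\end{theorem}

The second theorem concerns the linear model, under two more assumptions.

\smallskip
(B) $y=Ax^\natural+\text{noise}$, where the noise is standard Gaussian, $x^\natural$ has i.i.d.\ entries of law $P$, and $A$, $x^\natural$ and the noise are independent. EP is run with the prior $P$ and the true likelihood.

(C) $P$ is centered and non-Gaussian, and has all moments. The laws
\[
P_{h,t}(dx)\propto e^{hx-tx^2/2}P(dx)
\]
have variance bounded away from zero and bounded central moments of each order, uniformly in $h\in\R$ and in $t$ from compact subsets of $(0,\infty)$.

\smallskip
Condition (C) holds for the spike-and-slab priors $(1-\rho)\delta_0+\rho\mathcal N(0,\sigma^2)$, $0<\rho<1$. Indeed, $P_{h,t}$ is then a mixture of a Gaussian law, with weight bounded below and mean $O(|h|)$, and an atom of weight $O(e^{-ch^2})$.

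The likelihood is now Gaussian, so $\Lambda'=1$. Put $J=A^TA$ and $b=A^Ty$. We describe a \emph{state} of EP by $\Lambda$ and the mean $m=\Sigma(b+\gamma)$, where $\Sigma=(J+\Lambda)^{-1}$. The $i$th cavity is $\exp(h_ix-t_ix^2/2)$ with
\[
h_i=m_i/\Sigma_{ii}-\gamma_i=t_im_i+(b-Jm)_i.
\]
If $\hat m_i,\hat v_i$ are the mean and variance of $P_{h_i,t_i}$, the refitted sites are $\hat\Lambda=1/\hat v-t$ and $\hat\gamma=\hat m/\hat v-h$. \emph{Parallel EP with step size} $\eta\in(0,1]$ replaces $(\Lambda,\gamma)$ by $(1-\eta)(\Lambda,\gamma)+\eta(\hat\Lambda,\hat\gamma)$. Since $\hat\gamma-\gamma-(\hat\Lambda-\Lambda)m=(\hat m-m)/\hat v$, this is the case $\eta_1=\eta_2=\eta$ of the iteration
\begin{equation}\label{ep}
\Lambda^+=\Lambda+\eta_2(\hat\Lambda-\Lambda),\qquad
m^+=m+\eta_1(J+\Lambda^+)^{-1}\,\frac{\hat m-m}{\hat v}.
\end{equation}
No precision is clipped.

Next we recall scalar EP. Let $f_t(r)$ be the mean of $P_{tr,t}$. This is the posterior mean of $\mathsf x\sim P$ observed in Gaussian noise of variance $1/t$, and we denote its mean square error by $\mathrm{mmse}(t)$. Starting from $p^0=0$, $\lambda_0=1/\Var P$, define successively $\tau_k,r^k,\lambda_{k+1},p^{k+1}$ by
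\begin{equation}\label{vamp}
\begin{aligned}
&\tilde m^k=(J+\lambda_k)^{-1}(b+\lambda_kp^k),&&\tau_k+\lambda_k=1/\E(\mathsf d+\lambda_k)^{-1},\\
&&&\tau_kr^k+\lambda_kp^k=(\tau_k+\lambda_k)\tilde m^k,\\
&m^k=f_{\tau_k}(r^k),&&\tau_k+\lambda_{k+1}=1/\mathrm{mmse}(\tau_k),\\
&&&\tau_kr^k+\lambda_{k+1}p^{k+1}=(\tau_k+\lambda_{k+1})m^k.
\end{aligned}
\end{equation}
The derivatives of the maps $\lambda_k\mapsto\tau_k$ and $\tau_k\mapsto\lambda_{k+1}$ are the squared coefficients of variation of $(\mathsf d+\lambda_k)^{-1}$ and of the posterior variance (see \cite{Gu-Co:11} for the latter). Both are positive. Moreover, $\lambda_1>\lambda_0$ because $P$ is not Gaussian, and $0<\tau_k\le\E\mathsf d$. Hence $\tau_k$ and $\lambda_k$ increase strictly to finite limits $\tau$ and $\lambda$.

Let $\mathsf r=\mathsf x+\mathcal N(0,1/\tau)$, and let $v,\kappa_3,\kappa_4$ be the cumulants of orders $2,3,4$ of $P_{\tau\mathsf r,\tau}$, viewed as functions of $\mathsf r$. Put $q=1/(\mathsf d+\lambda)$. Then $\E v=\E q=1/(\tau+\lambda)=:\chi$. Define
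\begin{equation}\label{const}
\alpha=\frac{\Var v}{\chi^2},\qquad\beta=\frac{\Var q}{\chi^2},\qquad\kappa=\frac{\E\kappa_4}{\chi^2}.
\end{equation}
The multiplier of the state evolution at its limit is $\alpha\beta$, and it is automatically at most $1$. If $\alpha\beta<1$, we set
\begin{equation}\label{thr}
\xi=\frac{\beta\kappa}{1-\alpha\beta},\qquad\eta_*=\frac{(4-\xi)(1+\xi)}{2+\xi}.
\end{equation}
The \emph{$k$th warm start} is the state whose sites are refitted to the cavities $(h_i,t_i)=(\tau_kr_i^k,\tau_k)$. We write $\langle a,a'\rangle=n^{-1}\sum_ia_ia'_i$ and $\|a\|_n^2=\langle a,a\rangle$. The abbreviation w.h.p.\ means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{t:main}
Assume (A)--(C) and $\alpha\beta<1$. Then $\xi>-1$, and there is a random state $(m^*,\Lambda^*)$ with the following properties. The constants $C,c>0$ and $\varrho<1$ do not depend on $n$.

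(a) W.h.p.\ it is an exact fixed point of EP and $J+\Lambda^*\succeq c$. At this point
\[
\max_i|t_i-\tau|\to0,\qquad\tr\Sigma\to\chi,\qquad\|m^*-x^\natural\|_n^2\to\chi
\]
in probability. For every $\delta>0$ and all large $k$, w.h.p.\ $\|m^*-m^k\|_n\le\delta$.

(b) If $\eta<\eta_*$ and $k$ is large enough, then w.h.p.\ parallel EP with step size $\eta$, run from the $k$th warm start, is well defined at all times $s$, and
\[
\|m_s-m^*\|_n+\|\Lambda_s-\Lambda^*\|_n\le C\varrho^s\quad\text{for all }s\ge0.
\]

(c) If $\eta>\eta_*$, then w.h.p.\ the Jacobian of parallel EP at $(m^*,\Lambda^*)$ has spectral radius at least $1+c$. For $\xi\ge4$ this applies to every $\eta\in(0,1]$.

(d) For every value of $\xi$, the conclusion of (b) holds for the iteration (\ref{ep}) if $\eta_1>0$ and $\eta_2/\eta_1>0$ are sufficiently small constants.
\end{theorem}

\begin{corollary}\label{c:slab}
Let $A$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, $N/n\to6\rho$ and $P=(1-\rho)\delta_0+\rho\mathcal N(0,1/\rho)$. Then $\alpha\beta\to0$ and $\xi\to9/2$ as $\rho\to0$. Thus, for small $\rho$, the fixed point of Theorem \ref{t:main} is unstable for parallel EP at every step size, although the multiplier of the state evolution is close to zero.
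\end{corollary}

\begin{remark}
(i) The event in Theorem \ref{t:self} depends only on $A$. The theorem therefore covers all $K$-regular iterates and fixed points of EP, for all data, priors, likelihoods and update schedules. It gives the conclusion of Theorem 1 of \cite{Ca-Op:18} for these states without a freeness hypothesis. The order of (\ref{l2}) is optimal: already for $\Lambda=\Lambda'=1$ each $\Sigma_{ii}$ has variance of order $1/n$ about $\bar\Sigma$.

(ii) For undamped EP, the condition $1<\eta_*$ reads $|\xi-1|<\sqrt3$.

(iii) Theorem \ref{t:main} is local. It makes no claim about a cold start, sequential updates, or the boundary case $\eta=\eta_*$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:self}]
Let $(\Lambda,\Lambda')$ range over the complex polydisc of radius $K+1$. Let $\vartheta\in[0,1]$ be a Lipschitz function of the smallest singular value of $\Lambda+A^T\Lambda'A$, equal to $1$ above $1/(2K)$ and to $0$ below $1/(4K)$. Differentiating (\ref{sig}), we see that $G=\Sigma$ satisfies (\ref{rot}) as a function of $O$. So does $G=\Sigma'$ as a function of $U$, with $\Lambda'$ in place of $\Lambda$.

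Let $W$ be any of the four quantities supplied by Lemma \ref{l:ward}, with a fixed real diagonal $B$. The lemma gives $\E|\vartheta W|^{2n}\le C^n$. Around every $K$-regular pair there is a polydisc, of radius $r_0\le1$ independent of $n$, on which $\vartheta=1$ and $W$ is holomorphic. By the sub-mean value inequality,
\[
\E\sup_{K\text{-regular}}|W|^{2n}\le(\pi r_0^2)^{-(n+N)}\int\E|\vartheta W|^{2n}\,d\Lambda\,d\Lambda'\le C_1^n.
\]
Since $W$ is linear in $B$, Markov's inequality and a $1/2$-net show that, with probability $1-e^{-n}$, we have $|W|\le C$ for all $K$-regular pairs and all diagonal $B$ with $\|B\|_F\le1$.

For a regular pair $\Sigma\succeq c$. Outside an event of probability $e^{-cn}$ the rows of $A$ have norms bounded below, so also $\Sigma'_{aa}\ge c$. As $(1-\Lambda\Sigma)_{ii}=t_i\Sigma_{ii}$, we have
\[
W_1=\bar\Sigma\sum_iB_{ii}\Sigma_{ii}(t_i-\bar t).
\]
This and its primed analog prove (\ref{l2}).

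Given a diagonal $B$, take a diagonal $N\times N$ matrix $B'$ with $S^TB'=BS^T$ and $\|B'\|_F\le\|B\|_F$. With $B^O=O^TBO$, the two bounds on $W_2$ read
\begin{align*}
\Tr(\Lambda\Sigma B^O)&=\bar\Lambda\Tr(\Sigma B^O)+O(1),\\
\Tr(A^T\Lambda'A\Sigma B^O)&=\bar\Lambda'\Tr(A^TA\Sigma B^O)+O(1).
\end{align*}
The left sides add up to $\Tr B$. Hence $\sigma_j=(O\Sigma O^T)_{jj}\in[c,K]$ satisfy
\[
\sum_j(1/\sigma_j-\bar\Lambda-\bar\Lambda'd_j)^2\le C.
\]
Thus $\bar\Lambda+\bar\Lambda'd_j\ge1/(2K)$ for all but boundedly many $j$. This expression is affine in $d_j$ and $|\bar\Lambda'|\le K$, so (A) implies that it exceeds $1/(3K)$ for all $j$ when $n$ is large. Now (\ref{self}) follows from $\bar\Sigma=n^{-1}\sum\sigma_j$, $\bar\Sigma'=N^{-1}\sum d_j\sigma_j$ and the Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The inequality $\xi>-1$ is part of Lemma \ref{l:ref}.

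\smallskip
\emph{Step 1. A reference state.} By (C), for each $m\in\R$ there is a unique $h$ such that $P_{h,t}$ has mean $m$. Put $g(m,t)=h-tm$. In terms of the cumulants of this law,
\begin{equation}\label{gder}
g_m=\frac1v-t,\quad g_t=\frac{\kappa_3}{2v},\quad g_{mm}=-\frac{\kappa_3}{v^3},\quad g_{mt}=\frac{\kappa_4}{2v^2}-\frac{\kappa_3^2}{2v^3}.
\end{equation}
Further derivatives are polynomials in $1/v$ and the central moments. So the functions (\ref{gder}) are bounded and Lipschitz for $m\in\R$ and $t$ in a small interval around $\tau$. There we also have $c_0\le g_m+\tau\le1/c_0$ for some $c_0>0$. Define
\[
r^\circ=x^\natural+(\tau_k/\tau)^{1/2}(r^k-x^\natural),\qquad m^\circ=f_\tau(r^\circ),\qquad\Lambda^\circ=g_m(m^\circ,\tau).
\]
Outside expectations, $v$ and $\phi=\kappa_3/v$ now denote the bounded vectors obtained by evaluating these functions at $r^\circ$. In particular, $\Lambda^\circ+\tau=1/v$. Set
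\begin{align*}
\mathcal L_\varepsilon&=\{\Lambda:\|\Lambda-\Lambda^\circ\|_n\le\varepsilon,\ c_0\le\Lambda_i+\tau\le1/c_0\text{ for all }i\},\\
\mathcal U_\varepsilon&=\{(m,\Lambda):\|m-m^\circ\|_n\le\varepsilon,\ \Lambda\in\mathcal L_\varepsilon\}.
\end{align*}
In this proof and in Section 3, $o(1)$ denotes a quantity that is w.h.p.\ bounded by a non-random $\delta(k,\varepsilon)$ with $\lim_{\varepsilon\to0}\limsup_{k\to\infty}\delta(k,\varepsilon)=0$. Vectors are measured in $\|\cdot\|_n$ and matrices in operator norm. Constants do not depend on $n,k,\varepsilon$.

The \emph{residuals} $Z=\hat m-m$ and $Y=\hat\Lambda-\Lambda$ of a state are determined by
\begin{equation}\label{res}
tZ+g(m+Z,t)=b-Jm,\qquad Y=g_m(m+Z,t)-\Lambda.
\end{equation}
The state is a fixed point exactly when $\cR:=\|Z\|_n+\|Y\|_n$ vanishes. From (\ref{vamp}) we get $b-J\tilde m^k=\tau_k(r^k-\tilde m^k)$. By Proposition \ref{p:facts}(i), $p^{k+1}-p^k=o(1)$, so $\tilde m^k$, $m^k$ and $m^\circ$ differ by $o(1)$. Therefore
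\[
b-Jm^\circ-g(m^\circ,\tau)=o(1).
\]
By Theorem \ref{t:loc}(b), $\max_i|t_i-\tau|=o(1)$ on $\mathcal U_\varepsilon$, and (\ref{res}) gives $\cR=o(1)$ there. The warm start satisfies $\Lambda=g_m(m^k,\tau_k)$ and
\[
(J+\Lambda)(m-m^k)=b-Jm^k-g(m^k,\tau_k).
\]
By Theorem \ref{t:loc}(a), it lies w.h.p.\ in any prescribed $\mathcal U_\varepsilon$ once $k$ is large. Its residual can thus be made as small as we wish.

\smallskip
\emph{Step 2. One iteration.} Assume that $\eta_1=\eta_2$ or $\eta_1\le c_0^2$. Consider a step (\ref{ep}) between two states of $\mathcal U_\varepsilon$, and denote increments by $\Delta$. With $\Sigma^\circ=(J+\Lambda^\circ)^{-1}$, put
\[
c_2=\frac{\beta}{(1-\alpha\beta)\chi^2},\quad\psi=\frac{\Sigma^\circ\phi}{v}-\phi,\quad
\ell_1=c_2\langle v^2,Y\rangle,\quad\ell_2=-c_2\langle\psi,Z\rangle.
\]
Theorem \ref{t:loc}(d) gives $\Delta t=\eta_2\ell_1+o(\cR)$. Subtracting the equations (\ref{res}) for the two states, we obtain
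\begin{align}
(\tau+L)\Delta Z&=-(J+L)\Delta m-B_1\Delta t+o(\cR),\label{dz}\\
Y^+&=(1-\eta_2)Y+B_2(\Delta m+\Delta Z)+B_3\Delta t.\label{dy}
\end{align}
Here $L,B_1,B_2,B_3$ are the averages of the four functions (\ref{gder}) over the segment from $(\hat m,t)$ to $(\hat m^+,t^+)$. The error in (\ref{dz}) is at first $o(\|Z\|_n+\|Z^+\|_n)$, but the equation itself then gives $\|Z^+\|_n\le C\cR$.

The vectors $\Lambda^+,\hat\Lambda,L,B_1,B_2,B_3$ are bounded and differ by $o(1)$ from their values at $(m^\circ,\tau)$. By Markov's inequality the differences are $o(1)$ entrywise outside a set $I$ with $|I|/n=o(1)$. What follows holds for any such set. By (\ref{ep}),
\[
(J+L)\Delta m=\eta_1Z/\hat v+(L-\Lambda^+)\Delta m.
\]
Hence (\ref{dz}) gives
\begin{equation}\label{zoff}
Z^+_{I^c}=\big((1-\eta_1)Z-\tfrac12\eta_2\ell_1v\phi\big)_{I^c}+o(\cR).
\end{equation}
On $I$, Theorem \ref{t:loc}(b) gives $\Delta m_I=\Theta Z_I+O(\|Z_{I^c}\|_n)+o(\cR)$, where $\Theta=\eta_1(\hat\Lambda+\tau)/(\Lambda^++\tau)$. Also $\Delta t_I=o(\cR)$. Therefore
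\begin{equation}\label{zon}
Z_I^+=(1-\Theta)Z_I+O(\|Z_{I^c}\|_n)+o(\cR).
\end{equation}
Our assumption on $\eta_1,\eta_2$ ensures that $\eta_1c_0^2\le\Theta\le1$. From (\ref{dy}),
\begin{equation}\label{yb}
\|Y^+\|_n\le(1-\eta_2)\|Y\|_n+C\|Z\|_n+C|\ell_1|+o(\cR).
\end{equation}

It remains to follow $\ell=(\ell_1,\ell_2)$. By Theorem \ref{t:loc}(c), $\phi_I$ and $\psi_I$ are $o(1)$, and $\langle\phi,\Delta m\rangle=\eta_1\langle\psi+\phi,Z\rangle+o(\cR)$. Together with (\ref{zoff}) this yields
\[
\langle\phi,\Delta m+\Delta Z\rangle=\eta_1\langle\psi,Z\rangle-\tfrac12\eta_2\ell_1\E v\phi^2+o(\cR).
\]
Now pair (\ref{dy}) with $c_2v^2$ and (\ref{zoff}) with $-c_2\psi$. We use
\[
v^2g_{mm}=-\phi,\qquad2v^2g_{mt}=\kappa_4-v\phi^2,\qquad c_2\E\kappa_4=\xi,
\]
and $c_2\langle\psi,v\phi\rangle=-\xi^2/(1+\xi)+o(1)$, which is (\ref{corr}). The result is
\begin{equation}\label{two}
\ell^+=\mathsf M\ell+o(\cR),\qquad
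\mathsf M=\begin{pmatrix}1-\eta_2+\eta_2\xi/2&\eta_1\\-\eta_2\xi^2/(2+2\xi)&1-\eta_1\end{pmatrix}.
\end{equation}

Let $\eta_1=\eta_2=\eta$. The eigenvalues of $\mathsf M$ are $1-\eta+\eta\mu$, where
\[
\mu^2-\frac\xi2\mu+\frac{\xi^2}{2+2\xi}=0.
\]
For $-1<\xi\le7$ they are complex conjugate, with squared modulus
\[
\det\mathsf M=1+\eta(\eta-\eta_*)\frac{2+\xi}{2+2\xi}.
\]
For $\xi>7$ both roots $\mu$ exceed $1$, since their sum exceeds $2$ and the polynomial is positive at $1$. So both eigenvalues lie inside the unit circle if $\eta<\eta_*$, and outside it if $\eta>\eta_*$.

In the setting of (d), the matrix $1-\mathsf M$ has trace $\eta_1+\eta_2(1-\xi/2)$ and positive determinant $\eta_1\eta_2(2+\xi)/(2+2\xi)$. For small $\eta_1$ and $\eta_2/\eta_1$, both eigenvalues of $\mathsf M$ then lie in $(0,1)$.

\smallskip
\emph{Step 3. Convergence.} In cases (b) and (d) choose a norm $|\cdot|$ on $\R^2$ in which $\mathsf M$ is a strict contraction. The system (\ref{zoff})--(\ref{two}) is triangular up to $o(\cR)$. Hence, for a small constant $\theta$, the quantity
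\[
|\ell|+\theta\widetilde\cR,\qquad\widetilde\cR=\|Z_{I^c}\|_n+\theta\|Z_I\|_n+\theta^2\|Y\|_n,
\]
is multiplied in one step by at most $\varrho_0+o(1)$, where $\varrho_0<1$. It is equivalent to $\cR$, with constants independent of $I$.

Take for $I$ the union of the exceptional sets of $s_0$ consecutive steps, where $s_0$ is a large constant. For small $\varepsilon$ and large $k$ we conclude that $\cR$ is halved in $s_0$ steps. So $\cR_s\le C\varrho^s\cR_0$ as long as the trajectory stays in $\mathcal U_\varepsilon$. Each step has length at most $C\cR_s$, and it preserves the entrywise bounds on $\Lambda$ by convexity. By Step 1 we can take $k$ so large that the warm start lies in $\mathcal U_{\varepsilon/4}$ and $\cR_0$ is much smaller than $\varepsilon$. By induction the trajectory then stays in $\mathcal U_{\varepsilon/2}$, and it converges geometrically to a fixed point.

\smallskip
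\emph{Step 4. Local uniqueness.} Let $\Delta$ now denote the difference of two fixed points in $\mathcal U_\varepsilon$, and put $\ell_0=c_2\langle v^2,\Delta\Lambda\rangle$. As in Step 2,
\[
(J+L)\Delta m=-B_1\Delta t,\quad\Delta\Lambda=B_2\Delta m+B_3\Delta t,\quad\Delta t=\ell_0+o(\|\Delta\Lambda\|_n).
\]
Theorem \ref{t:loc} applies to $L$. It gives $\|\Delta m\|_n+\|\Delta\Lambda\|_n\le C|\ell_0|$ and
\[
\ell_0=\frac{c_2}2\big(\langle\phi,\Sigma^\circ\phi\rangle+\E\kappa_4-\E v\phi^2+o(1)\big)\ell_0=\Big(\frac{\xi}{2+2\xi}+o(1)\Big)\ell_0.
\]
Since $\xi/(2+2\xi)<1/2$, the two points coincide.

Define $(m^*,\Lambda^*)$ as the limit in case (d) for one large $k$. The reference states for different large $k$ are close to each other by Proposition \ref{p:facts}(i). By uniqueness, every limit obtained in Step 3 therefore equals $(m^*,\Lambda^*)$ w.h.p. This proves (b) and (d). It also shows that $(m^*,\Lambda^*)\in\mathcal U_\varepsilon$ w.h.p.\ for every $\varepsilon$ and all large $k$. Now (a) follows from Theorem \ref{t:loc}(a),(b) and Proposition \ref{p:facts}(i).

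\smallskip
\emph{Step 5. Instability.} The map (\ref{ep}) has the form $w\mapsto w+\mathcal B(w)F(w)$, where $F=(Z,Y)$ and $\mathcal B$ is invertible. At the fixed point its Jacobian is $1+\mathcal B\,\partial F$, which is similar to $1+\partial F\,\mathcal B$. Differentiation of (\ref{res}) shows that the latter map, written $(Z,Y)\mapsto(Z^+,Y^+)$, satisfies (\ref{dz}) and (\ref{dy}). It therefore satisfies (\ref{zoff})--(\ref{two}), with one fixed set $I$.

If $\eta>\eta_*$, there are a norm on $\R^2$ and $\varrho_1>1$ such that
\[
|\ell^+|\ge\varrho_1|\ell|-o(\widetilde\cR),\qquad\widetilde\cR^+\le(1+o(1))\widetilde\cR+C|\ell|.
\]
For a large constant $C_1$ the cone $\{\widetilde\cR\le C_1|\ell|\}$ is thus invariant and contains $(Z,Y)=(0,1)$. In this cone $|\ell|$ grows at each step by a factor at least $\varrho_1-o(1)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:slab}]
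In this proof asymptotic notation refers to $\rho\to0$. Put $\mathsf m_j=\E[(\sqrt\rho\,\mathsf x)^j|\,\mathsf r]$. We claim that $\E|\mathsf m_j|^p=o(\rho)$ for $j\ge1$ and $p>1$. Since $\tau\le\E\mathsf d=6\rho$, by Jensen's inequality it suffices to treat the observation $\sqrt\rho\,\mathsf x+\mathcal N(0,1/6)$. Then $\mathsf m_j=\pi H_j$, where $H_j$ is a fixed polynomial of the observation and $\pi$ is the posterior probability of the slab. Thus
\[
\E|\mathsf m_j|^p=\rho\,\E\big[\pi^{p-1}|H_j|^p\,\big|\,\text{slab}\big].
\]
As $\pi\to0$ pointwise, the claim follows by dominated convergence.

Expand the cumulants in moments and apply H\"older's inequality. Since $\E\mathsf m_2=\rho$ and $\E\mathsf m_4=3\rho$, we get $\chi\to1$, $\kappa\sim3/\rho$ and $\alpha=o(1/\rho)$. Hence $\lambda\to1$. By the Marchenko--Pastur law, $\mathsf d=0$ with probability $1-6\rho$ and $\mathsf d=1+O(\sqrt\rho)$ otherwise. So $\beta\sim3\rho/2$, which gives both limits.
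\end{proof}

\section{Auxiliary Results.}

The proof of Theorem \ref{t:main} used the following description of the covariance near the reference state. We keep the assumptions and notation of that proof.

\begin{theorem}\label{t:loc}
For small $\varepsilon$ and large $k$ the following hold w.h.p., uniformly in $\Lambda\in\mathcal L_\varepsilon$ and in sets $I$ with $|I|\le\varepsilon n$. Here $\Sigma=(J+\Lambda)^{-1}$.

(a) $J+\Lambda\succeq c_1$ for a constant $c_1>0$.

(b) $\Sigma_{II}=(\Lambda+\tau)_I^{-1}+o(1)$. In particular, $\max_i|t_i-\tau|=o(1)$.

(c) $\Sigma\phi-\Sigma^\circ\phi=o(1)$, $(\Sigma^\circ\phi)_I=o(1)$, and
\begin{equation}\label{corr}
\langle\phi,\Sigma^\circ\phi\rangle=\E v\phi^2-\frac{\chi^2\kappa\xi}{1+\xi}+o(1).
\end{equation}

(d) The derivative $\partial t$ of the map $\Lambda\mapsto t$ satisfies
\[
\|\partial t\,a-c_2\langle v^2,a\rangle\|_n=o(1)\|a\|_n\quad\text{uniformly in }a\in\R^n.
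\]
\end{theorem}

\begin{remark}
The second term in (\ref{corr}) comes from the dependence of $r^\circ$ on the design, and it would be absent if they were independent. Dropping it removes the lower left entry of $\mathsf M$ and changes the critical value $\xi=4$ to $\xi=2$.
\end{remark}

\begin{proof}
Lemma \ref{l:ref} gives (a) and (b) for $\Lambda=\Lambda^\circ$, and it gives (\ref{corr}). By polarization it also gives $(\Sigma^\circ\phi)_I=(v\phi)_I+o(1)=o(1)$.

For $\Lambda\in\mathcal L_\varepsilon$, enlarge $I$ by the at most $\varepsilon n$ indices with $|\Lambda_i-\Lambda_i^\circ|>\sqrt\varepsilon$. The Schur complement of $J+\Lambda^\circ$ onto $I$ is $(\Sigma^\circ_{II})^{-1}=(\Lambda^\circ+\tau)_I+o(1)$. Replacing $\Lambda^\circ$ by $\Lambda$ on $I$ turns it into
\[
(\Lambda+\tau)_I+o(1)\succeq c_0/2
\]
and leaves the other blocks unchanged. The replacement outside $I$ is a perturbation of norm at most $\sqrt\varepsilon$. Block inversion now gives (a) and (b). The rest of (c) follows from $\Sigma\phi-\Sigma^\circ\phi=-\Sigma(\Lambda-\Lambda^\circ)\Sigma^\circ\phi$.

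For (d), first let $\max_i|a_i|\le1$ and consider the precisions $\Lambda+sa$. For $|s|$ below a constant they are $K$-regular with a fixed $K$. By (b), at $s=0$ we have $(\bar\Sigma,\bar t,\bar\Lambda)=(\chi,\tau,\lambda)+o(1)$. By Theorem \ref{t:self} the three functions
\[
t-\bar t,\qquad\bar\Sigma-\tr(\Lambda+sa+\bar t)^{-1},\qquad\bar\Sigma-\tr(J+\bar\Lambda)^{-1}
\]
of $s$ are uniformly $O(n^{-1/2})$. Their second derivatives are bounded, so their first derivatives at $0$ are $O(n^{-1/4})$. Write $\sigma_1,t_1,l_1$ for the derivatives of $\bar\Sigma,\bar t,\bar\Lambda$. Using also $1/\bar\Sigma=\bar t+\bar\Lambda$, we get
\[
-\sigma_1=\langle v^2,a\rangle+\chi^2(1+\alpha)t_1=\chi^2(1+\beta)l_1=\chi^2(t_1+l_1),
\]
up to $o(1)$ in the coefficients and $O(n^{-1/4})$ in the equations. The system is non-singular since $\alpha\beta<1$. It gives
\[
\partial t\,a=c_2\langle v^2,a\rangle+o(1)\|a\|_n+O(n^{-1/4}).
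\]

A general $a$ with $\|a\|_n=1$ is the sum of a vector with entries at most $\varepsilon^{-1/2}$, which we have just treated, and a vector supported on a set $I$ with $|I|\le\varepsilon n$. The matrix $\partial t$ has zero diagonal and off-diagonal entries $\Sigma_{ij}^2/\Sigma_{ii}^2$. Its column sums are bounded. Its row sums over $j\in I$ are $o(1)$, by (b) applied to $I\cup\{i\}$. By the Schur test $\partial t\,a_I=o(1)$. Finally, $\langle v^2,a_I\rangle=O(\sqrt\varepsilon)$.
\end{proof}

We now collect the known facts that are needed, and then prove three lemmas.

\begin{proposition}\label{p:facts}
Put $e^j=r^j-x^\natural$ and $u^j=p^j-x^\natural$. Write $b=Jx^\natural+O^TD^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of $(O,x^\natural)$.

(i) For every $k$, the empirical laws of the rows of $(x^\natural,e^0,\dots,e^k)$ and of $(d,\zeta,Ou^0,\dots,Ou^k)$ converge almost surely, together with their second moments. The limits $(\mathsf e_j)$ and $(\mathsf u_j)$ are centered Gaussian vectors, independent of $\mathsf x$ and of $(\mathsf d,\zeta_1)$ respectively, and
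\begin{equation}\label{cov}
\langle e^j,e^l\rangle\to1/\tau_{\max(j,l)},\quad\langle u^j,u^l\rangle\to1/\lambda_{\max(j,l)},\quad\langle e^j,u^l\rangle\to0.
\end{equation}

(ii) Given $x^\natural$, $\zeta$ and the vectors $u^j,Ou^j,e^j,Oe^j$, $j\le k$, the matrix $O$ is uniformly distributed on the orthogonal matrices with this action on the $u^j$ and $e^j$.

(iii) Let $\Lambda_n,D_n$ be non-random, uniformly bounded, real symmetric matrices. Suppose that their spectral laws converge and that their smallest eigenvalues converge to the left ends of the limiting supports. Then the smallest eigenvalue of $\Lambda_n+O^TD_nO$ converges in probability to the left end of the support of the free additive convolution of the two limits.

(iv) On each component of $O(n)$, a function that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $\delta$ with probability at most $2e^{-cn\delta^2}$.
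\end{proposition}

Items (i) and (ii) are the general convergence theorem and the conditioning lemma of \cite{Ra-Co:19}; see also \cite{Ta:20}. Replacing the empirical scalars used there by their limits, as in (\ref{vamp}), changes the iterates by a vanishing amount in $\|\cdot\|_n$. For the covariances (\ref{cov}) see \cite{Ta:22}. They can also be checked by induction. If $\E\mathsf e_j\mathsf e_l=1/\tau_l$ for $j\le l$, then $\mathsf x+\mathsf e_j$ is a noisy version of $\mathsf x+\mathsf e_l$. The errors of the two posterior means then have covariance $\mathrm{mmse}(\tau_l)$, and Gaussian integration by parts gives $\langle u^{j+1},u^{l+1}\rangle\to1/\lambda_{l+1}$. The linear step is analogous.

Item (iii) follows from the strong asymptotic freeness of Haar orthogonal and deterministic matrices \cite{Co-Ma:14}, after lowering any outlying eigenvalues to the left ends of the supports. For (iv) see \cite{Me:19}, Chapter 5.

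\begin{lemma}\label{l:ward}
For real antisymmetric $\Omega$ put $\partial_\Omega F(O)=\frac d{ds}F(Oe^{-s\Omega})|_{s=0}$. Let $\Lambda$ be a fixed complex symmetric matrix, and let $G$ be a smooth function on an open subset of $O(n)$ with complex symmetric values. Assume that $\|\Lambda\|,\|G\|\le K$ and
\begin{equation}\label{rot}
\partial_\Omega G=R^T\Omega G-G\Omega R,\qquad R=1-\Lambda G.
\end{equation}
Let $\vartheta:O(n)\to[0,1]$ be supported in that subset and $K$-Lipschitz in the Frobenius norm. For a fixed $B$ with $\|B\|_F\le1$ put $B^O=O^TBO$ and
\begin{align*}
W_1&=\tr G\,\Tr(RB)-\tr R\,\Tr(GB),\\
W_2&=\tr(\Lambda G)\Tr(GB^O)-\tr G\,\Tr(\Lambda GB^O).
\end{align*}
Then $(\E|\vartheta W_j|^p)^{1/p}\le C_K(\sqrt{p/n}+p/n)$ for all even $p\ge2$ and $j=1,2$.
\end{lemma}

\begin{proof}
Let $\Omega^{ij}$ have entries $1$ at $(i,j)$, $-1$ at $(j,i)$ and $0$ elsewhere. For a matrix function $X$ put $\operatorname{div}X=\sum_{i<j}\partial_{\Omega^{ij}}\Tr(\Omega^{ij}X)$. We use (\ref{rot}), the relation $\partial_\Omega B^O=\Omega B^O-B^O\Omega$ and the identity
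\[
\sum_{i<j}\Tr(\Omega^{ij}X_1\Omega^{ij}X_2)=\Tr(X_1X_2^T)-\Tr X_1\Tr X_2.
\]
The single traces that arise are $O(\sqrt n)$, since each contains one factor $B$. Hence
\[
W_1=n^{-1}\operatorname{div}(GB)+O(n^{-1/2}),\qquad W_2=n^{-1}\operatorname{div}(GB^O)+O(n^{-1/2}).
\]
Next, $|\partial_\Omega W_j|\le C\|\Omega\|_F$. Indeed, each normalized trace in $W_j$ is bounded and has derivative $O(n^{-1/2}\|\Omega\|_F)$, while each full trace is $O(\sqrt n)$ and has derivative $O(\|\Omega\|_F)$.

Multiply the formula for $W=W_j$ by $\vartheta^pW^{p/2-1}\overline W^{p/2}$ and integrate by parts, using the invariance of the Haar measure. Since $\|GB\|_F,\|GB^O\|_F\le K$, we obtain
\[
\E|\vartheta W|^p\le C(p/n+n^{-1/2})\E|\vartheta W|^{p-1}+C(p/n)\E|\vartheta W|^{p-2}.
\]
H\"older's inequality completes the proof.
\end{proof}

The next lemma treats a Haar matrix that is independent of the other matrices.

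\begin{lemma}\label{l:iso}
Let $\Lambda_n,D_n$ be as in Proposition \ref{p:facts}(iii), with limiting laws those of $\mathsf l=1/v-\tau$ and $\mathsf d$. There are $z_0>0$ and continuous functions $\chi_z,\tau_z,\lambda_z$ of $z<z_0$, equal to $\chi,\tau,\lambda$ at $z=0$, such that $\mathsf l+\tau_z$ and $\mathsf d+\lambda_z$ have positive lower bounds and
\begin{equation}\label{sub}
\E(\mathsf l+\tau_z)^{-1}=\E(\mathsf d+\lambda_z)^{-1}=\chi_z,\qquad z=1/\chi_z-\tau_z-\lambda_z.
\end{equation}
For fixed $z<z_0$, w.h.p.\ $G=(\Lambda_n+O^TD_nO-z)^{-1}$ is positive definite and bounded. For each $\delta>0$ there is $c(\delta)>0$ such that, for any non-random family of at most $e^{c(\delta)n}$ pairs $(a,a')$ of Euclidean unit vectors, w.h.p.\ all the numbers
\[
a^T\big(G-(\Lambda_n+\tau_z)^{-1}\big)a',\quad a^T\big(OGO^T-(D_n+\lambda_z)^{-1}\big)a',\quad a^TGO^Ta'
\]
are at most $\delta$ in modulus.
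\end{lemma}

\begin{proof}
For $u\in(0,\chi]$, and for $u$ slightly larger than $\chi$, define $\tau(u)$ and $\lambda(u)$ by $\E(\mathsf l+\tau(u))^{-1}=\E(\mathsf d+\lambda(u))^{-1}=u$, with positive denominators. Put $z(u)=1/u-\tau(u)-\lambda(u)$. Let $\alpha(u),\beta(u)$ be the squared coefficients of variation of the two random variables just averaged. Then
\[
u^2z'(u)=\frac1{1+\alpha(u)}+\frac1{1+\beta(u)}-1.
\]
This is positive at $u=\chi$ because $\alpha\beta<1$. The inequality $(\E X^2)^2\le\E X\,\E X^3$ for $X>0$ shows that $\alpha(u)$ and $\beta(u)$ increase with $u$. Thus $z(u)$ has a real analytic inverse $\chi_z$ on $(-\infty,z_0)$ for some $z_0>0$, and we set $\tau_z=\tau(\chi_z)$, $\lambda_z=\lambda(\chi_z)$.

By additivity of the $R$-transform, $\chi_z$ coincides near $-\infty$ with the Stieltjes transform of the free convolution. The left end of the support is a singular point of that transform, so it is at least $z_0$. Proposition \ref{p:facts}(iii) now shows that w.h.p.\ $G$ is positive definite and bounded, and asymptotic freeness gives $\tr G\to\chi_z$.

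Apply Lemma \ref{l:ward} with $\Lambda_n-z$ in place of $\Lambda$. Take for $\vartheta$ a cutoff of the smallest eigenvalue that equals $1$ w.h.p., and for $p$ a small multiple of $\delta^2n$. For each $B$, outside an event of probability $e^{-c\delta^2n}$, if $\vartheta=1$ then
\[
\big|\Tr(1-(\Lambda_n+\hat\tau)G)B\big|\le\delta,\qquad\big|\Tr(1-(D_n+\hat\lambda)OGO^T)B\big|\le\delta.
\]
Here $\hat\tau,\hat\lambda$ are bounded random scalars that do not depend on $B$. Taking for $B$ the projections on an eigenbasis of $\Lambda_n$, we find that $\Lambda_n+\hat\tau\succeq c$ and $\tr G-\tr(\Lambda_n+\hat\tau)^{-1}\to0$. By monotonicity $\hat\tau\to\tau_z$, and likewise $\hat\lambda\to\lambda_z$. The choices $B\propto a'a^T(\Lambda_n+\tau_z)^{-1}$ and $B\propto a'a^T(D_n+\lambda_z)^{-1}$ and a union bound give the first two estimates.

Finally, multiply $O$ on the left by a matrix of determinant $1$ that is diagonal, with entries $\pm1$, in an eigenbasis of $D_n$. This changes neither $G$ nor $\vartheta$. Averaging over such matrices shows that the Lipschitz function $\vartheta a^TGO^Ta'$ has mean zero on each component of $O(n)$. Proposition \ref{p:facts}(iv) gives the third estimate.
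\end{proof}

The last lemma accounts for the dependence of $\Lambda^\circ$ on $O$.

\begin{lemma}\label{l:ref}
We have $\xi>-1$. There is $c>0$ such that, for all large $k$, w.h.p.\ $J+\Lambda^\circ\succeq c$. Uniformly in $s\in\{0,1\}$ and in vectors $a$ with $\|a\|_n\le1$ and at most $\varepsilon n$ non-zero entries,
\begin{equation}\label{quad}
\langle a+s\phi,(\Sigma^\circ-v)(a+s\phi)\rangle=-s\,\frac{\chi^2\kappa\xi}{1+\xi}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to finite dimension.} Condition as in Proposition \ref{p:facts}(ii). Then $\Lambda^\circ$ and $\phi$ are fixed. By (\ref{cov}), the three groups of vectors
\[
\{e^j-e^{j+1}\}_{j<k},\qquad\{e^k,u^k\},\qquad\{u^j-u^{j+1}\}_{j<k}
\]
form an asymptotically orthogonal family with non-zero limiting norms. Let $Q=(Q_1,Q_2,Q_3)$ be their Euclidean orthonormalization and $\tilde Q=OQ$. Complete $Q$ and $\tilde Q$ to orthogonal matrices by fixed $Q_\perp,\tilde Q_\perp$. Then
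\[
O=\tilde QQ^T+\tilde Q_\perp O_1Q_\perp^T,
\]
where $O_1$ is Haar distributed on $O(n-2k-2)$. Two blocks of $H=J+\Lambda^\circ$ are
\begin{align*}
H_{\perp\perp}&=Q_\perp^T\Lambda^\circ Q_\perp+O_1^T(\tilde Q_\perp^TD\tilde Q_\perp)O_1,\\
H_{\perp Q}&=Q_\perp^T\Lambda^\circ Q+O_1^T\tilde Q_\perp^TD\tilde Q.
\end{align*}
The entries of $\Lambda^\circ$ lie in the support of $\mathsf l$. So, by interlacing, Lemma \ref{l:iso} applies to $H_{\perp\perp}$, with constants independent of $k$. For $z<z_0$ put
\[
M=\chi_z^{-1}Q^T(\Lambda^\circ+\tau_z)^{-1}Q,\qquad\tilde M=\chi_z^{-1}\tilde Q^T(D+\lambda_z)^{-1}\tilde Q.
\]
Their spectra lie in a compact subset of $(0,\infty)$ that does not depend on $k$. By Lemma \ref{l:iso} and (\ref{sub}), the Schur complement of $H-z$ onto the range of $Q$ is
\begin{align}
\mathcal S(z)&=(\chi_zM)^{-1}-\tau_z+(\chi_z\tilde M)^{-1}-\lambda_z-z+o(1)\notag\\
&=\chi_z^{-1}(M^{-1}+\tilde M^{-1}-1)+o(1).\label{schur}
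\end{align}

\emph{The blocks of $M$ and $\tilde M$.} The increments $\mathsf e_j-\mathsf e_{j+1}$, $j<k$, are independent of $(\mathsf x,\mathsf e_k)$. Both $\Lambda^\circ$ and $u^{k+1}=u^k+o(1)$ are entrywise functions of $(x^\natural,e^k)$. Similarly, the increments $\mathsf u_j-\mathsf u_{j+1}$ are independent of $(\mathsf d,\zeta_1,\mathsf u_k)$, and $Oe^k$ is an entrywise function of $(d,\zeta,Ou^k)$. Therefore
\begin{equation}\label{blocks}
M_{11}=1+o(1),\quad M_{12}=o(1),\quad\tilde M_{33}=1+o(1),\quad\tilde M_{23}=o(1).
\end{equation}

Rotate the columns of $\sqrt nQ_2$ so that, up to $o(1)$, they are $w_1/\sqrt\chi$ and $w_2/\sqrt{\tau\lambda\chi}$, where
\[
w_1=\chi(\tau e^k+\lambda u^k),\qquad w_2=\tau\lambda\chi(e^k-u^k).
\]
By (\ref{vamp}), again up to $o(1)$,
\begin{align*}
w_1&=m^\circ-x^\natural,&Ow_1&=(D+\lambda)^{-1}(D^{1/2}\zeta+\lambda Ou^k),\\
w_2&=\tau(r^\circ-m^\circ),&Ow_2&=\lambda(Ow_1-Ou^k).
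\end{align*}
Thus $M_{22}$ and $\tilde M_{22}$ are within $o(1)$ of non-random matrices that are independent of $k$ and continuous in $z$. We compute them at $z=0$.

Given $\mathsf d$, the limiting entries of $Ow_1$ and $Ow_2$ are uncorrelated, with variances $q$ and $\lambda(1-\lambda q)$. Given $\mathsf r$, the limiting entry of $w_1$ has mean zero and variance $v$, and that of $w_2$ is $\mathsf w=\tau(\mathsf r-f_\tau(\mathsf r))$. Gaussian integration by parts gives $\E F(\mathsf r)\mathsf w=\E F'(\mathsf r)$. Since $f_\tau'=\tau v$, $v'=\tau\kappa_3$ and $\kappa_3'=\tau\kappa_4$, we find
\begin{equation}\label{stein}
\E\kappa_3\mathsf w=\tau\E\kappa_4,\qquad\E v\mathsf w^2=\tau^2\E\kappa_4+\tau\chi-\tau^2\E v^2.
\end{equation}
Hence the limits at $z=0$ are the positive definite matrices
\begin{equation}\label{m22}
M_{22}=\diag\Big(1+\alpha,\,1+\frac\tau\lambda(\kappa-\alpha)\Big),\qquad
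\tilde M_{22}=\diag\Big(1+\beta,\,1-\frac\lambda\tau\beta\Big).
\end{equation}
The matrix $M_{22}^{-1}+\tilde M_{22}^{-1}-1$ is positive definite. For its first entry this is the condition $\alpha\beta<1$. For its second entry it follows from $1-\lambda\beta/\tau<1$. That second entry has the sign of
\[
1+\beta(\kappa-\alpha)=(1-\alpha\beta)(1+\xi),
\]
so $\xi>-1$.

\smallskip
\emph{The spectral gap.} By continuity the same $2\times2$ matrix is positive definite at some $z_1\in(0,z_0)$ independent of $k$. The inverse of a positive definite matrix dominates the inverse of any principal block, extended by zeros. So (\ref{blocks}) gives
\[
M^{-1}\succeq1\oplus M_{22}^{-1}\oplus0-o(1),\qquad\tilde M^{-1}\succeq0\oplus\tilde M_{22}^{-1}\oplus1-o(1).
\]
By (\ref{schur}), $\mathcal S(z_1)\succeq-o(1)$. Since $\mathcal S'(z)\preceq-1$, we get $\mathcal S(z_1/2)\succ0$. Hence $H\succeq z_1/2$, and also $\mathcal S(0)\succeq z_1/2$.

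\smallskip
\emph{The quadratic form.} Now let $z=0$. Compare the block inversion formulas for $H$ and for
\[
H_0=\Lambda^\circ+\tau+\chi^{-1}Q(\tilde M^{-1}-1)Q^T.
\]
By Lemma \ref{l:iso} and (\ref{schur}), the quadratic forms of $H^{-1}$ and $H_0^{-1}$ differ by $O(\delta)$ on any fixed family of $e^{c(\delta)n/2}$ bounded vectors. The vectors $a$ in the statement have a $\delta$-net of size $\exp(C\varepsilon n\log(1/(\varepsilon\delta)))$. So it suffices to prove (\ref{quad}) with $H_0^{-1}$ in place of $\Sigma^\circ$.

Put $\hat a=(a+s\phi)/\sqrt n$ and $f=Q^Tv\hat a$. Direct substitution shows that $H_0^{-1}\hat a=v(\hat a+Q\mu/\chi)$, where $(\mu,\nu)$ solves
\begin{equation}\label{sys}
(M-1)\mu-\nu=-f,\qquad\mu-(\tilde M-1)\nu=0.
\end{equation}
The left side of (\ref{quad}) thus becomes $f^T\mu/\chi$. The matrix of the system (\ref{sys}) has an inverse bounded uniformly in $k$, because elimination in favor of $\mu+\nu$ reduces it to $M^{-1}+\tilde M^{-1}-1$.

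Every unit linear combination of the columns of $\sqrt nQ_1$ has a standard Gaussian limiting law. Its norm on any $\varepsilon n$ coordinates is therefore $o(1)$, uniformly in the combination and in $k$. The same bound holds for the two columns of $\sqrt nQ_2$, by their description above. Using independence and (\ref{stein}) for the part $s\phi$, we get, in Euclidean norm,
\[
f_1=o(1),\qquad f_2=s\big(0,\ \kappa\sqrt{\tau\chi^3/\lambda}\,\big)+o(1),\qquad f_3=O(1).
\]
Delete all the $o(1)$ terms here and in (\ref{blocks}), and use (\ref{m22}). The system (\ref{sys}) remains invertible and its solution changes by $o(1)$. Two of its block rows now read
\[
M_{13}\mu_3=\nu_1,\qquad\mu_3=\tilde M_{31}\nu_1.
\]
These are $2k$ linearly independent homogeneous equations in the $2k$ unknowns $(\mu_3,\nu_1)$. Hence $\mu_3=\nu_1=0$. The two middle rows then involve only $(\mu_2,\nu_2)$ and the diagonal matrices (\ref{m22}). Solving them, we obtain
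\[
\frac{f^T\mu}{\chi}=\frac{f_2^T\mu_2}{\chi}
=-s\,\frac{\tau\chi^2\kappa^2}{\lambda}\cdot\frac{\lambda\beta/\tau}{(1-\alpha\beta)(1+\xi)}
=-s\,\frac{\chi^2\kappa\xi}{1+\xi},
\]
which is (\ref{quad}).
\end{proof}

\end{document}
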